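# Local search for decomposable three-dimensional assignment problems can take exponential time from almost every start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The heuristic LSH of Burkard, Rudolf and Woeginger tries to minimize $\sum_{i=1}^n a_ib_{\phi(i)}c_{\psi(i)}$ by sorting one sequence at a time against the product of the other two, until no improvement remains. We construct instances with $O(n)$-bit integers on which it performs $2^{\Omega(n)}$ improving steps from all but an exponentially small fraction of the starting solutions. The same holds for the start supplied by the heuristic SIMPLE_3. We also prove that it is PSPACE-complete to decide whether the value returned by LSH is at most a given bound, and PSPACE-hard to approximate this value within $2^{n^k}$ for any fixed $k$. The lower bound and the completeness result carry over to the rearrangement algorithm of Puccetti and Rüschendorf with three columns, when it is run until all columns are oppositely ordered.

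*Keywords:* Three-dimensional assignment problems; Local search; Rearrangement algorithm; Lower bounds; PSPACE-completeness

## 1. Introduction

In the axial three-dimensional assignment problem with decomposable costs, the input consists of sorted sequences $A=(a_i)$, $B=(b_i)$, $C=(c_i)$ of $n$ positive numbers, and $\sum_i a_ib_{\phi(i)}c_{\psi(i)}$ is to be minimized over all permutations $\phi,\psi$. Burkard, Rudolf and Woeginger [2] showed that the optimum is NP-hard to approximate within $n^k$. They proposed a local search heuristic, which was fast and effective in their experiments.

We write a solution as an *arrangement*: an $n\times3$ matrix whose columns are permutations of $A$, $B$ and $C$, the order of the rows being immaterial. Vectors $x,y$ are *oppositely ordered* if $(x_i-x_k)(y_i-y_k)\le0$ for all $i,k$. *Step $j$* permutes column $j$ so that it becomes oppositely ordered to the product of the other two columns. The step is *improving* if this was not the case before, or equivalently, if the objective value decreases. The heuristic LSH executes Steps 1, 2, 3 in rounds until a round contains no improving step.

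A starting solution is also suggested in [2]. SIMPLE$(A,B,C)$ orders $A$ oppositely to $B$, and then $C$ oppositely to their product. SIMPLE_3 takes the best of SIMPLE$(A,B,C)$, SIMPLE$(B,C,A)$ and SIMPLE$(C,A,B)$, and SIMPLE_LSH runs LSH from there.

For other cost arrays, the same scheme was studied by Bandelt et al. [1] and by Gutin and Karapetyan [7]. With sums in place of products it is the *rearrangement algorithm* of Puccetti and Rüschendorf [12], a standard tool for computing risk bounds [3]. Haus [8] showed that restarting this algorithm at random does not give an exact method with polynomial expected time unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. That result is compatible with every single run being short. Hofert et al. [10] report that running until all columns are oppositely ordered tends to be very slow. We know of no earlier superpolynomial lower bound on the length of a single run of either algorithm.

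We show that LSH may need $2^{\Omega(n)}$ steps, and that predicting its value is PSPACE-complete. Neither a random start nor SIMPLE_3 avoids the long runs. Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, comparing the value of the heuristic with a bound is harder than comparing the optimum with a bound.

Results of this type are known for other methods, such as $k$-means [13, 16] and flipping vertices in Max-Cut [11, 14]. Long improvement sequences in load balancing appear in [5]. We borrow two ideas from the work on Max-Cut. Circuits are simulated with geometrically decreasing weights, as by Schäffer and Yannakakis [14], and a light element may tip a balanced heavy one, as in the constructions of Monien and Tscheuschner [11]. In our setting, however, there is no graph to design and no pivot to choose. An instance is just $3n$ numbers, and each step sorts a whole column.

In Section 2 we embed a process on oriented graphs into three sequences, in such a way that almost every start leads to one prescribed orientation. Section 3 shows that this process simulates certain systems of latches, and Section 4 evaluates quantified Boolean formulas with such systems. Section 5 contains the main theorems. In Section 6 we note that random data, unlike a random start, give a polynomial bound.

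## 2. Embedding an orientation process

In this section all steps, as well as SIMPLE, are *additive*: products are replaced by sums.

A *network* is a simple graph on $\nu\ge2$ vertices with a proper edge colouring by the colours $1,2,3$, positive integer weights $w_e$ and integer biases $\theta_v$. Put $W=\sum_e w_e+\sum_v|\theta_v|$. Under an orientation, the *load* of $v$ is
$$\ell(v)=\theta_v+\sum_{e\text{ enters }v}w_e-\sum_{e\text{ leaves }v}w_e .$$
The *residual* $\ell_e(v)$ is the same expression without the term of $e$. We require that the two ends of an edge $e$ have different residuals $\ell_e$ under every orientation. *Step $j$* of the network directs each edge of colour $j$ towards its end with the smaller residual. An orientation is *stable* if no step changes it.

An orientation is *admissible* if the following conditions hold.

- **(A1)** If a 2-edge and a 3-edge meet at a vertex, then both enter it or both leave it.
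- **(A2)** Every cycle of the undirected graph contains a 1-edge, and also a 2-edge and a 3-edge that are consecutive.
- **(A3)** Every component has a vertex of degree at most two.

Call an arrangement *good* if at least $\nu$ of its rows contain both the smallest value of column 2 and the smallest value of column 3.

**Lemma 2.1.** *Let $O$ be an admissible orientation of a network, and let $O_1$ result from $O$ by Step 1. Let $n\ge9\nu$ and $K=50\nu^2W$. In polynomial time one can construct three sequences of $n$ integers in $[-K,K]$, which have an arrangement $X(P)$ for every orientation $P$, such that the following holds however ties are broken.*

(i) *The row sums of $X(P)$ are the loads under $P$ and $n-\nu$ zeros.*

(ii) *If Step $j$ turns $P$ into $P'$, then it turns $X(P)$ into $X(P')$. It is improving if and only if $P'\ne P$.*

(iii) *Steps $1,2,3,1$ lead from every good arrangement to $X(O_1)$. The second and fourth of these steps are improving.*

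(iv) *The arrangement with all columns sorted increasingly is good. So are all but a fraction $\exp(-\nu/4)$ of the $(n!)^2$ starting solutions.*

(v) *SIMPLE$(B,C,A)$ yields $X(O_1)$. The results of SIMPLE$(A,B,C)$ and SIMPLE$(C,A,B)$ each have at least $\nu$ rows of sum at least $2W$.*

**Proof.** A *$j$-group* is either a $j$-edge or a single vertex that lies on no $j$-edge. Each vertex $v$ belongs to exactly one $j$-group $G_j(v)$. We give each group an integer offset and an integer level.

*Offsets.* We choose $o(G)$ such that $\sum_j o(G_j(v))=\theta_v$ for all $v$. By (A3), every component has a spanning tree whose root has degree at most two in the network. Working from the leaves, satisfy the equation of each vertex by the offset of the edge to its parent. At the root use a one-vertex group. All other offsets are zero. Each offset is a signed sum of biases of distinct vertices.

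*Levels.* Contract the 1-edges. Under $O$, the remaining edges form an acyclic digraph. Indeed, a shortest directed cycle would lift to a cycle of the network along which all 2- and 3-edges point the same way, contrary to (A1) and (A2). So we can give the 1-groups distinct levels in $\{1,\dots,\nu\}$ that increase from the tail to the head of every 2- and 3-edge. Let $L_1(v)$ be the level of $G_1(v)$.

By (A2), the 2- and 3-edges partition the vertices into paths, possibly of length zero. Along a path the colours alternate, and by (A1) so do the directions. List the vertices as $v_1,\dots,v_\nu$, path after path, so that under $O$ all 3-edges point forward and all 2-edges point backward. Put $L_3(v_1)=2\nu$ and
$$L_3(v_{i+1})-L_3(v_i)=\begin{cases}0&\text{if }v_iv_{i+1}\text{ is a 3-edge},\\ L_1(v_i)-L_1(v_{i+1})&\text{if }v_iv_{i+1}\text{ is a 2-edge},\\ 2\nu&\text{otherwise.}\end{cases}$$
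Finally let $L_2=-L_1-L_3$. Along the list, $L_3$ is constant on 3-edges and strictly increases elsewhere, while $L_2$ is constant on 2-edges and strictly decreases elsewhere. Hence, for each $j$, the function $L_j$ assigns distinct nonzero levels to the $j$-groups.

*The matrix.* Let $U=10W$, so that $K=5\nu^2U$. For each vertex $v$, the matrix $X(P)$ has a *core row* whose $j$th entry is
$$U L_j(v)+o(G)\pm w_G,\qquad G=G_j(v).$$
The sign is $+$ if $G$ enters $v$ under $P$ and $-$ if it leaves $v$. For a one-vertex group the last term is absent. We add $4\nu$ rows $(0,-K,K)$ and $n-5\nu$ rows $(0,0,0)$, and assign to their entries the levels $0$ and $\pm5\nu^2$. Reversing an edge exchanges two entries of one column, so all $X(P)$ are arrangements of the same sequences. Statement (i) is immediate. The core entries of columns 1, 2, 3 lie, respectively, in
$$[U-W,\ \nu U+W],\qquad[-3\nu^2U,\ -2\nu U],\qquad[2\nu U-W,\ 3\nu^2U].\tag{1}$$

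(ii) In any row of $X(P)$, if the $j$th entry has level $L$, then it is within $W$ of $UL$, and the sum of the other two entries is within $2W$ of $-UL$. Rows with different levels in column $j$ are therefore already in strictly opposite order, and Step $j$ only permutes entries of equal level. For the added rows this changes nothing. If $v$ is an end of a $j$-edge $e$, the other two entries of its row sum to $\ell_e(v)-UL_j(v)-o(e)$. Thus the larger entry of $e$ goes to the end with the smaller residual.

(iii) In $X(O)$, the core entries of column 3 strictly increase along $v_1,\dots,v_\nu$, and those of column 2 strictly decrease. So columns 2 and 3 of $X(O)$ are oppositely ordered.

Now take a good arrangement. At least $\nu$ rows end in $(-K,0)$, and precisely these minimize the sum of columns 2 and 3. Step 1 puts all $\nu$ positive entries of column 1 into such rows.

After this, the sum of columns 1 and 3 equals the third entry whenever that entry is nonzero. In the other rows, by (1), it is smaller than all nonzero entries of column 3. Hence Step 2 pairs columns 2 and 3 in opposite order, as in $X(O)$. It is improving, because before it some row ended in $(-K,0)$ and some row with third entry $K$ had second entry greater than $-K$.

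Next, the sum of columns 1 and 2 equals the second entry whenever that entry is nonzero, and is nonnegative otherwise. So Step 3 changes nothing. The result of the following Step 1 depends only on the pairing of columns 2 and 3, and by (ii) it is $X(O_1)$. This step is improving, since the positive entries of column 1 stood in rows ending in $(0,0)$, while the core pairs have negative sums.

(iv) In the sorted arrangement the first $4\nu$ rows end in $(-K,0)$. In a random one, the $4\nu$ entries $-K$ draw their partners without replacement from column 3, in which the fraction of zeros is at least $4/9$. By Hoeffding's inequality [9], the mean of $q$ draws without replacement from a 0–1 population falls at least $t$ below its expectation with probability at most $\exp(-2qt^2)$. Hence the failure probability is at most $\exp(-8\nu(4/9-1/4)^2)\le\exp(-\nu/4)$.

(v) SIMPLE$(B,C,A)$ pairs columns 2 and 3 as in $X(O)$ and then performs Step 1. In SIMPLE$(C,A,B)$, the positive entries of column 1 receive zeros from column 3 and then, as in (iii), zeros from column 2. In SIMPLE$(A,B,C)$ they receive entries $-K$. By (1), the rows containing $-K$ still have the $4\nu$ smallest partial sums, so they receive the entries $K$. In both cases $\nu$ rows have sum at least $U-W$. □

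## 3. Simulating systems of latches

A *latch system* has Boolean variables $p_1,\dots,p_N$. Each $p_i$ has an *enabling formula* $E_i$ and a *trigger formula* $T_i$, built from literals by $\wedge$ and $\vee$, subject to two rules.

- **(L1)** $E_i$ contains only variables $p_j$ with $j<i$, or is the constant $1$. In particular, $E_1=1$.
- **(L2)** No variable occurs both negated and unnegated in the pair $E_i,T_i$.

The variable $p_i$ is *excited* if $p_i\ne E_i\wedge(p_i\vee T_i)$. So it wants to rise when it is enabled and triggered, and to fall when it is not enabled. A *move* flips an excited variable. The system is *serial* if, starting from the all-zero state, at most one variable is excited at any time and the resulting run is finite.

**Lemma 3.1.** *From a serial latch system one can construct in polynomial time a network, an admissible orientation $O$ and an integer $H$ with $W\le9H\le9\cdot100^\nu$. Every sequence of steps that starts at $O$ and uses each colour infinitely often reaches a stable orientation, and the following holds.*

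(i) *If $p_1$ never rises, some vertex has load $2H$ throughout.*

(ii) *If $p_1$ rises in move $\tau$, some vertex still has load $2H$ after $\tau-1$ steps have changed the orientation. In the final orientation all loads are at most $3H/2$.*

*If the sizes of the formulas and the number of occurrences of each variable are bounded, then $\nu=\Theta(N)$.*

**Proof.** *Gadgets.* The network is composed of the gadgets in Table 1. Each gadget has a *scale* $\omega$ and an *output vertex* $t$. Its input edges, and the *sensor* $s$ of a latch, have their other end at the output vertex of another gadget, called their *source*. At that vertex we call them *foreign*. A buffer may have two foreign edges, and is then called a *fork*. Every other gadget has at most one.

We read orientations as Boolean values. An input edge has value 1 if it points into its gadget. An edge written $uv$ has value 1 if it points to $v$. A sensor has value 1 if it points to its source.

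Table 1. The gadgets

| Gadget | Vertices (bias) | Edges (weight) | Rules | Output |
|---|---|---|---|---|
| buffer | $t$ (0) | input $f$ at $t$ ($\omega$) | | $f$ |
| inverter | $u$ (0), $t$ (0) | input $f$ at $t$ ($\omega$); $g=ut$ ($2\omega$) | $g\leftarrow\neg f$ | $g$ |
| AND gate | $u$ ($-2\omega$), $t$ (0) | inputs $f,f'$ at $u$ ($2\omega$ each); $g=ut$ ($\omega$) | $g\leftarrow f\wedge f'$ | $g$ |
| OR gate | $u$ ($2\omega$), $t$ (0) | as for AND | $g\leftarrow f\vee f'$ | $g$ |
| latch | $u$ ($-\omega$), $v$ (0), $t$ (0) | input $f$ at $u$ ($2\omega$); $e=uv$ ($\omega$); $g=vt$ ($\omega$); sensor $s$ at $v$ (1) | $e\leftarrow f\wedge(g\vee s)$; $g\leftarrow e$ | $g$ |

In a latch for a variable with $E_i=1$ we omit $f$ and give $u$ the bias $\omega$. This has the same effect as $f=1$.

*Wiring.* Each variable $p_i$ gets a latch. Its output feeds a chain of $2D+10$ inverters, with $D$ fixed below. A tree of forks distributes the output of the chain to the occurrences of $p_i$, through one more inverter for each negated occurrence. Each formula is evaluated by its own tree of gates. The value $E_i$ is fed to the input edge of latch $i$. The value $T_i$ is fed, through one inverter, to its sensor.

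Call the latches, gates, forks, chains and single inverters *blocks*. Into each connection between two blocks we insert a *connector*. It consists, in series, of one or two buffers, two inverters, and again one or two buffers.

By (L1), the gadgets can be ordered so that the source of each input edge precedes the gadget owning the edge. We put latch 1 first and the buffers that are sources of sensors last. If there are $J$ gadgets, they get the scales $100^J,100^{J-1},\dots,100$ in this order. Let $H=100^J$. A gadget contributes at most $7\omega$ to $W$, so $W\le9H$.

*The rules.* We check that, under any orientation, a step updates the edges of its colour by the rules in Table 1, and that no ties occur.

Without foreign edges, the load of an output vertex has absolute value $\omega$ or $3\omega$, and it is positive exactly if the output is 1. Foreign edges weigh at most $\omega/50$. So the residual of $t$ with respect to a foreign edge has the same sign, and its absolute value lies between $\omega/2$ and $4\omega$. At the other end of an input edge, the residual is at most $5\omega/100$ in absolute value. Hence *every input edge copies the output of its source.*

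In an inverter, $\ell_g(u)=0$, and $\ell_g(t)$ is positive for $f=1$ and negative for $f=0$. In a gate, $|\ell_g(t)|\le\omega/50$. For zero, one or two inputs equal to 1, the residual $\ell_g(u)$ is $-6\omega,-2\omega,2\omega$ in an AND gate and $-2\omega,2\omega,6\omega$ in an OR gate. This gives their rules.

In a latch, $\ell_e(u)$ is $\omega$ for $f=1$ and $-3\omega$ for $f=0$. Moreover,
$$\ell_e(v)=(1-2g)\omega+(1-2s),\qquad \ell_g(v)=(2e-1)\omega\pm1,\qquad \ell_s(v)=2\omega(e-g).$$
The first two formulas give the rules for $e$ and $g$. The source of $s$ has scale at most $\omega/100$. Writing $\tilde T$ for the negation of its output, we obtain from the third formula
$$s\leftarrow\tilde T\quad\text{if }e=g,\qquad s\leftarrow e\quad\text{if }e\ne g.\tag{2}$$
Thus a latch with $e=g$ can sense a gadget of much smaller scale.

*The initial orientation.* The *line* of $p_i$ consists of the connector and the chain that follow latch $i$. The *logic edges* are the edges outside the lines, except the edges $e,g,s$ of the latches. By the rules, they form an acyclic circuit whose inputs are the outputs of the lines. Let $D$ be an upper bound on its depth, counted in edges. As connectors have bounded size, $D$ can be fixed in advance. Under the hypothesis of the last sentence of the lemma, $D=O(1)$ and hence $\nu=\Theta(N)$.

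For states $\sigma,\sigma'$ of the latch system, define an orientation $O(\sigma,\sigma')$ as follows. The logic edges have the values computed from the input $\sigma$, and sensor $i$ has the value $T_i(\sigma)$. In latch $i$ we set $e=g=\sigma'(p_i)$, and its line has the values computed from this output. Let $O=O(0,0)$.

*Colouring.* We colour each block together with its foreign edges. In a chain or a single inverter, the edges $g$ get colour 1. The input edges, followed by the final foreign edge, get the colours $2,3,2,\dots$. Under $O$, the input edge and the foreign edge of an inverter both enter $t$ or both leave it, so (A1) holds there.

Every other block has exactly one vertex of degree three. Two of its edges both enter it or both leave it under $O$. Give these the colours 2 and 3, and the third edge colour 1. Colour the remaining edges so that every vertex of degree two has exactly one 1-edge.

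In a connector, the two inverters are coloured as a chain, so its path contains the consecutive colours $2,3,2$. At either end use one buffer if the adjoining edge of the block has colour 1. Otherwise use two buffers joined by a 1-edge.

This colouring is proper and satisfies (A1). Blocks are trees, so every cycle traverses a connector, which gives (A2). Every component contains an inverter, whose vertex $u$ has degree one. This gives (A3).

*The simulation.* Let $\sigma_0=0,\sigma_1,\dots$ be the run of the latch system, and put $\sigma_{-1}=\sigma_0$. We claim that from $O(\sigma_{k-1},\sigma_k)$ the network reaches $O(\sigma_k,\sigma_{k+1})$, and that on the way the edge $e$ changes only in the latch of the variable excited in $\sigma_k$. If $\sigma_k$ is the last state, it reaches the stable orientation $O(\sigma_k,\sigma_k)$ and no edge $e$ changes.

Cut the steps following $O(\sigma_{k-1},\sigma_k)$ into *phases*, each a shortest segment containing all three colours. Consider the period up to and including the first step, if any, that changes the output of a line.

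In this period a logic edge can change only from its value under $\sigma_{k-1}$ to its value under $\sigma_k$. This follows by induction along the circuit. It is clear for an edge with one predecessor. The two states differ in at most one variable, so by (L2) the two inputs of a gate cannot move in opposite directions, and the assertion passes to the output. After $D$ phases, all logic edges have their values under $\sigma_k$.

Suppose that $p_i$ is not excited in $\sigma_k$, and let $\pi=\sigma_k(p_i)$. The equation $\pi=E_i\wedge(\pi\vee T_i)$ holds when $E_i,T_i$ are evaluated at $\sigma_k$. It also holds at $\sigma_{k-1}$, since $p_i$ either was not excited there or has just received the value $\pi$. By (L2), these two values of the pair $(E_i,T_i)$ are comparable componentwise. While $e=g$, rule (2) keeps $(f,s)$ between them. By monotonicity, $e$ and $g$ do not change. The sensor has its final value after $D+1$ phases.

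Suppose that $p_i$ is excited. Then $e$ changes within $D+2$ phases. If it rises, $f$ has reached its final value 1, and by (2) we have $s=1$ until $g$ has followed. If it falls, $f$ has reached its final value 0. In neither case does $e$ change again. After $D+4$ phases, $g$ has followed $e$ and $s=T_i(\sigma_k)$.

It remains to see that the period lasts this long. Only the line of the excited variable is disturbed, and the change travels along it one edge at a time. In the chain it meets $4D+20$ edges with colours $2,1,3,1,2,1,3,1,\dots$. Any four consecutive ones show all three colours, whereas a phase without its last step uses only two. So at most four of these edges change per phase, and the last one changes in phase $D+5$ or later. At that moment the orientation is $O(\sigma_k,\sigma_{k+1})$. This proves the claim.

Latch 1 has scale $H$, and its vertex $u$ has load $2H$ as long as $e=0$. By the claim, this edge changes only when the rise of $p_1$ is simulated, and every earlier move takes at least one step that changes the orientation. Once $e=g=1$, the loads in latch 1 are $0$, $\pm1$ and at most $H+H/50$. All other loads are at most $7H/100$. This proves (i) and (ii). □

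## 4. Evaluating quantified formulas

By (L1), a variable can be set by any other variable but reset only by earlier ones. This suffices for recursion. We use the request and acknowledge protocol familiar from asynchronous circuits.

**Lemma 4.1.** *Let $m$ be even and $Q=\exists\xi_1\forall\xi_2\cdots\forall\xi_m\,\Phi$, with $\Phi$ built from literals by $\wedge$ and $\vee$. One can construct in polynomial time a serial latch system with $6m+4$ variables whose first variable rises if and only if $Q$ is true. If it rises, this happens in a move $\tau\ge2^m+2$. For $\Phi=\xi_1\vee\neg\xi_1$, the formula sizes and the numbers of occurrences are bounded.*

**Proof.** The variables are, in order, $z$, then $r_k,h_k,\alpha_k,\beta_k,\gamma_k,d_k$ for $k=1,\dots,m$, and finally $r_{m+1},h_{m+1},d_{m+1}$. Here $r_k$ requests an evaluation at depth $k$, $h_k$ holds its result, and $d_k$ reports that it is done. The variables $\alpha_k,\beta_k,\gamma_k$ record its progress.

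Let $\Phi^*$ arise from $\Phi$ by replacing each literal $\xi_j$ by $\beta_j$ and each literal $\neg\xi_j$ by $\neg\alpha_j$. The formulas are given in Table 2, where $\neg\Phi^*$ is expanded by De Morgan's laws. They satisfy (L1) and (L2).

Table 2. The latch system ($1\le k\le m$)

| Variable | Enabling formula | Trigger formula |
|---|---|---|
| $z$ | $1$ | $d_1\wedge h_1$ |
| $r_1$ | $1$ | $\neg d_1$ |
| $h_k$ | $r_k$ | $r_{k+1}\wedge d_{k+1}\wedge\neg h_{k+1}$ |
| $\alpha_k$ | $r_k\vee h_k$ | $d_{k+1}\wedge(h_k\vee h_{k+1})$ |
| $\beta_k$ | $\alpha_k$ | $\neg d_{k+1}$ |
| $\gamma_k$ | $\beta_k$ | $d_{k+1}\wedge(h_k\vee h_{k+1})$ |
| $d_k$ | $\gamma_k$ | $\neg d_{k+1}$ |
| $r_{k+1}$ | $(r_k\wedge\neg\alpha_k)\vee(\beta_k\wedge\neg\gamma_k)$ | same as enabling formula |
| $h_{m+1}$ | $r_{m+1}$ | $\Phi^*$ |
| $d_{m+1}$ | $r_{m+1}\vee h_{m+1}$ | $h_{m+1}\vee\neg\Phi^*$ |

Define $F_{m+1}=\Phi$ and $F_k(\xi)=\neg F_{k+1}(\xi,0)\vee\neg F_{k+1}(\xi,1)$ for $\xi\in\{0,1\}^{k-1}$. Since $m$ is even, $F_1$ is the truth value of $Q$. Let $V_k$ be the set of variables after $r_k$. If $r_k$ and all of $V_k$ are zero, no variable of $V_k$ is enabled, and so none is excited. We prove two statements by downward induction on $k$. In both, the variables outside $V_k$ are held fixed except as stated.

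(a) Let $\alpha_j=\beta_j=\xi_j$ for $j<k$, let $r_k=1$, and let $V_k$ be zero. Then exactly one variable of $V_k$ is excited at a time until $d_k$ rises. At that point $h_k=F_k(\xi)$, and no variable of $V_k$ is excited, even if $\alpha_{k-1}$ is then raised.

(b) If afterwards $r_k$ is set to 0, exactly one variable of $V_k$ is excited at a time until $V_k$ is zero. The last one to fall is $d_k$.

Let $k=m+1$. If $\Phi^*=1$, then $h_{m+1}$ and $d_{m+1}$ rise in turn. Otherwise only $d_{m+1}$ rises. Raising $\alpha_m$ cannot raise $\Phi^*$, so it excites neither of them. In (b), first $h_{m+1}$ falls if it was set, and then $d_{m+1}$ falls.

Let $k\le m$. By Table 2 and the induction hypothesis, the moves in (a) are the following, each being the only one possible.

1. $r_{k+1}$ rises. Then $V_{k+1}$ runs until $d_{k+1}$ rises, with $h_{k+1}=F_{k+1}(\xi,0)$.
2. If $h_{k+1}=0$, then $h_k$ rises. Next $\alpha_k$ rises.
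3. $r_{k+1}$ falls, and $V_{k+1}$ is cleared. Once $d_{k+1}$ has fallen, $\beta_k$ rises.
4. $r_{k+1}$ rises. Then $V_{k+1}$ runs until $d_{k+1}$ rises, with $h_{k+1}=F_{k+1}(\xi,1)$.
5. If $h_k=h_{k+1}=0$, then $h_k$ rises. Next $\gamma_k$ rises.
6. $r_{k+1}$ falls, and $V_{k+1}$ is cleared. Once $d_{k+1}$ has fallen, $d_k$ rises.

Note that $h_k$ is not triggered while $V_{k+1}$ is being cleared, because $r_{k+1}=0$. At the end $h_k=F_k(\xi)$. Since $r_{k+1}$ and $V_{k+1}$ are zero, nothing in $V_k$ is excited, whatever the value of $\alpha_{k-1}$. In (b), the variables $h_k$ (if set), $\alpha_k,\beta_k,\gamma_k,d_k$ fall in this order. As $\beta_k$ falls before $\gamma_k$, the variable $r_{k+1}$ stays disabled. This completes the induction.

In the whole system, $r_1$ rises first, and then (a) applies with $k=1$. During this time $r_{m+1}$ rises $2^m$ times. Finally $z$ rises if and only if $h_1=1$, and the run ends. □

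## 5. Lower bounds for the heuristics

We first return from sums to products.

**Lemma 5.1.** *Let $\lambda>0$ be rational. The entries in Lemma 2.1 can be replaced, preserving their order, by positive integers of $O(\lambda K+|\log\lambda|+\log n)$ bits such that the following holds for some integer $M$.*

(i) *The value of an arrangement with additive row sums $y_i$ is within a factor $\exp(1/8)$ of $M^3\sum_i\exp(\lambda y_i)$.*

(ii) *SIMPLE_3 returns $X(O_1)$.*

(iii) *From a good arrangement or from $X(O_1)$, LSH passes through $X(O_1)$, then follows the steps of the network, and stops at a stable orientation.*

*The new entries can be computed in time polynomial in their length and the size of the input.*

**Proof.** Put $\delta=\lambda^2\exp(-\lambda W)/(24n)$. Then $\delta<\lambda/4$ and $\delta\le1/24$. Choose an integer $M$ between $2\exp(\lambda K)/\delta$ and twice this number. Replace each value $x$ by an integer within 1 of $M\exp(\lambda x)$. This integer equals $M\exp(\lambda x)$ up to a factor $\exp(\pm\delta)$. So (i) holds, even with the factor $\exp(3\delta)$.

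Since $4\delta<\lambda$, a strict inequality between two old entries is preserved, and one between two sums of two old entries becomes the same inequality between the new products. Thus every step of LSH or SIMPLE is an additive step with some way of breaking ties, and it is improving whenever the additive step is. Now (iii) follows from Lemma 2.1(ii) and (iii).

For (ii), let $\chi(y)=\exp(\lambda y)-1-\lambda y\ge0$. The difference $\sum\exp(\lambda y_i)-\sum\chi(y_i)$ is the same for all arrangements. In $X(O_1)$ all $|y_i|\le W$, and $\sum\chi(y_i)\le\nu\chi(W)$. For the other two candidates, Lemma 2.1(v) and convexity give $\sum\chi(y_i)\ge\nu\chi(2W)\ge2\nu\chi(W)$. Their sums $\sum\exp(\lambda y_i)$ therefore exceed that of $X(O_1)$ by at least $\chi(W)\ge\lambda^2/2$. The latter sum is at most $n\exp(\lambda W)$, so the ratio is at least $1+12\delta>\exp(6\delta)$. Rounding cannot reverse this comparison. □

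The next two theorems are our main results.

**Theorem 5.2.** *There is an $\varepsilon>0$ such that the following holds for all sufficiently large $n$, however ties are broken.*

(i) *There are three sorted sequences of $n$ positive integers with $O(n)$ bits each on which SIMPLE_LSH performs at least $2^{\varepsilon n}$ improving steps. So does LSH from the identity permutations, and from all but a fraction $2^{-\varepsilon n}$ of the $(n!)^2$ starting solutions.*

(ii) *For every integer $R\ge2$ there are such sequences, with $O(n^2\log(nR))$ bits per number, for which in all these runs the value after $\lceil2^{\varepsilon n}\rceil$ improving steps still exceeds $R$ times the final value.*

**Proof.** Apply Lemmas 4.1 and 3.1 with $\Phi=\xi_1\vee\neg\xi_1$. Then $Q$ is true and $\nu=\Theta(m)$. Choose an even $m=\Theta(n)$ with $9\nu\le n$, and apply Lemmas 2.1 and 5.1. Choose $\varepsilon$ such that $\varepsilon n\le\min(m,\nu/4)$.

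From every good start, and from the result of SIMPLE_3, LSH follows the network from $O_1$ on. At most one change of orientation lies between $O$ and $O_1$. So by Lemma 3.1(ii), LSH performs at least $\tau-2\ge2^m$ improving steps after which some load is still $2H$. Lemma 2.1(iv) bounds the fraction of starts that are not good. With $\lambda=1/K$ the numbers have $O(\log K+\log n)=O(n)$ bits. This proves (i).

For (ii) take $\lambda=2\lceil\log_2(4nR)\rceil/H$. Since $K\le450\nu^2H$, the numbers have the stated length. Let $S$ be an integer within 1 of $2nM^3\exp(3\lambda H/2)$. As $\exp(\lambda H/2)\ge4nR$, we have
$$nM^3\exp\left(\tfrac32\lambda H+\tfrac18\right)\le S,\qquad RS\le\tfrac34M^3\exp(2\lambda H)<M^3\exp\left(2\lambda H-\tfrac18\right).\tag{3}$$
By Lemma 5.1(i), the value exceeds $RS$ as long as some load is $2H$. It is at most $S$ once all loads are at most $3H/2$. □

**Theorem 5.3.** *Fix a polynomial-time rule for breaking ties. Let three sorted sequences of $n$ positive integers and a bound $S$ be given in binary, and start LSH from the identity permutations. Then:*

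(i) *It is PSPACE-complete to decide whether the value returned is at most $S$.*

(ii) *For each fixed integer $k\ge1$, it is PSPACE-hard to approximate the value returned within a factor $2^{n^k}$.*

*Both statements also hold for SIMPLE_LSH.*

**Proof.** The heuristics terminate and can be run in polynomial space. Deciding the truth of a formula $Q$ as in Lemma 4.1 is PSPACE-complete [15]. Given $Q$, apply Lemmas 4.1, 3.1, 2.1 and 5.1 with $n=9\nu$ and $R=4^{n^k}$, choosing $\lambda$ and $S$ as in the proof of Theorem 5.2(ii). This takes polynomial time. By Lemma 3.1 and (3), the value returned is at most $S$ if $Q$ is true, and greater than $RS$ if $Q$ is false. An approximation within $\sqrt R=2^{n^k}$ separates the two cases. □

**Remark 1.** With integers of at most $q$ bits, the objective value is below $n8^q$, and every improving step lowers it by at least 1. So for numbers of $O(n)$ bits, the bound $2^{\Omega(n)}$ in Theorem 5.2(i) is best possible up to the constant in the exponent.

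**Remark 2.** Lemma 3.1 does not depend on the order of the steps. The lower bounds therefore persist if, after the first four steps, the columns are chosen by any rule, for instance at random or by largest improvement, until no column allows an improvement. For SIMPLE_LSH the order is arbitrary from the beginning.

**Remark 3.** Omitting Lemma 5.1 gives Theorem 5.2(i) for the rearrangement algorithm, run until every column is oppositely ordered to the sum of the others. It also shows that it is PSPACE-complete to decide whether the largest final row sum is at most a given bound, namely $3H/2$. Adding a constant makes all entries positive, and appending constant columns extends both statements to more than three columns. Variants that stop as soon as a round leaves an extreme row sum unchanged are not covered. With three columns they perform $O(n^3)$ rounds, because that row sum is monotone and takes at most $n^3$ values.

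## 6. Random cost coefficients

Our instances depend on finely tuned numbers. The next observation shows that this cannot be avoided. It uses the standard argument of bounding the smallest improvement, as in [4].

**Proposition 6.1.** *Let the $3n$ numbers be independent random variables in $[0,1]$ with densities at most $\kappa$, and let $0<\eta<1$. With probability at least $1-9\kappa n^4\eta$, LSH performs at most $n/\eta^3$ improving steps from every start.*

**Proof.** An improving step gains at least as much as some improving exchange of two entries. Up to the roles of the three sequences, this gain has the form $|a_i-a_{i'}|\cdot|b_jc_k-b_{j'}c_{k'}|$ with $i\ne i'$, $j\ne j'$, $k\ne k'$.

Some entry is below $\eta$ with probability at most $3n\kappa\eta$. Two entries of one sequence are within $\eta$ with probability at most $3n^2\kappa\eta$. Conditioning on all entries except $b_j$ shows that $c_k\ge\eta$ and $|b_jc_k-b_{j'}c_{k'}|<\eta^2$ hold together with probability at most $2\kappa\eta$. There are at most $3n^4/2$ such differences. Outside all these events, every improving step gains at least $\eta^3$, and the objective value lies in $[0,n]$. □

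## 7. Conclusion

The short running times observed for LSH and SIMPLE_LSH in [2] cannot be turned into a worst-case guarantee. Both heuristics may need $2^{\Omega(n)}$ steps on $O(n)$-bit inputs, LSH even from almost every start, and predicting their values is PSPACE-complete. With independent data of bounded density, the number of steps is polynomial with high probability.

Two questions remain open. For numbers of unrestricted length, the worst case lies between $2^{\Omega(n)}$ and the trivial bound $(n!)^2$. Also, our results concern the solution that LSH reaches, and do not show that it is hard to find *some* solution that LSH cannot improve. Stable orientations of our networks are pure Nash equilibria of a scheduling game on restricted identical machines, and can be found in polynomial time [6]. We do not know whether the corresponding problem for three arbitrary sequences is polynomially solvable or PLS-complete.
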